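# Explaining $k$-Nearest Neighbors: A Curvature Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of explaining a $k$-Nearest Neighbor classification depends on the distance, and has so far been studied one distance at a time. We classify all distances that are $\ell_p$-products of a compact metric space with efficiently computable nets. Assume $\mathrm P\ne\mathrm{NP}$. For $k=1$, sufficient reasons can be checked in polynomial time, to any inverse-polynomial precision, if and only if the cost on one feature has *nonnegative cross-curvature*, a condition from the regularity theory of optimal transport. Counterfactual explanations are governed by a stronger condition, which some non-Euclidean distances still satisfy. For $k\ge3$, both problems are tractable only for the Euclidean distance on a convex domain. On the hard side, the margin of a sufficient reason over $n$ features cannot be approximated within $n^{1/2-\eta}$, which randomized rounding nearly matches. The same boundary separates NP-completeness from $\Sigma_2^p$-completeness for minimum sufficient reasons. No smoothness is assumed.

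## 1 Introduction

**Explaining nearest neighbors.** A $k$-Nearest Neighbor ($k$-NN) classifier gives an input $\bar x$ the majority label of the $k$ examples closest to it. Two standard notions explain this decision in terms of features. A *sufficient reason* is a set of features whose values in $\bar x$ force the label. A *counterfactual explanation* is a nearby input with the other label.

Barceló, Kozachinskiy, Romero Orth, Subercaseaux and Verschae [1] studied these notions for three distances. Under $\ell_2$, checking sufficient reasons and finding counterfactuals are tractable for every fixed $k$. Under $\ell_1$ and the Hamming distance, counterfactuals are hard, and checking sufficient reasons is tractable only for $k=1$. Their algorithms rest on two different facts: Euclidean bisectors are hyperplanes, and the other two distances are sums that obey the triangle inequality.

**Which distances can be explained?** Applications use many other distances, including robust losses, divergences between histograms, and geodesic distances between directions. We show that one geometric property accounts for both kinds of algorithm in [1], and that it is also necessary for tractability. The resulting boundary is hard to guess from the three known cases.

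**Example 1.** Let each feature range over $[0,2]$, and compare vectors by $\sum_i\phi(\bar x[i]-\bar y[i])$. Our results show that checking sufficient reasons for $1$-NN is tractable when $\phi$ is the Huber loss or its smooth surrogate $\log\cosh\tau$. It is coNP-hard for the other common surrogate, the pseudo-Huber loss $\sqrt{1+\tau^2}-1$. For $\phi(\tau)=\tau^2$, it is tractable when features range over $\{0,1\}$ or $[0,2]$, and coNP-hard when they range over $\{0,1,2\}$. ∎

**Context.** Euclidean counterfactuals for $1$-NN reduce to quadratic programming [16]. Voráček and Hein [15] settled the $1$-NN problem for all combinations of $\ell_1,\ell_2,\ell_\infty$, and Artelt, Olsen and Tierney [2] proved inapproximability results for $k$-NN counterfactuals.

Kim and McCann [7] studied nonnegative cross-curvature as a strengthening of the Ma–Trudinger–Wang condition [11], which governs the regularity of optimal transport maps [10]. We use its derivative-free form, due to Léger, Todeschi and Vialard [9]. Such conditions are known to produce hidden convexity: see Figalli, Kim and McCann [5] for screening problems, and [8] for the cells of semi-discrete transport. To our knowledge, they have not been connected to explanations, nor has their failure been shown to imply NP-hardness. Our result has the same form as the theorem of Thapper and Živný for finite-valued constraint satisfaction [14]: either a natural linear relaxation is exact, or the problem is hard.

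**Our contributions.**

- For every odd $k$, we prove a dichotomy for checking sufficient reasons and for counterfactuals (Theorem 1). For sufficient reasons on the hard side, we also determine the exponent of the best achievable additive error.
- For $k\ge3$, the tractable class collapses to convex subsets of Hilbert space (Theorem 2).
- For $k=1$, the class is much larger. Sufficient reasons are tractable for the Huber, log-cosh, $\chi^2$, Jensen–Shannon and spherical costs. Counterfactuals are tractable for histogram-valued features under the Hellinger distance.
- Minimum sufficient reasons obey the same dichotomy, one level higher in the polynomial hierarchy (Theorem 3). This settles the case of $\ell_1$ with $k\ge3$, left open in [1].

**Organization of the paper.** Section 2 gives definitions, and Section 3 states the problems and the main theorem. Section 4 studies the geometry of the conditions. Sections 5 and 6 prove the two sides of the dichotomy. Section 7 treats minimum sufficient reasons, Section 8 treats unbounded features, and Section 9 contains final remarks.

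## 2 Definitions

**Metric spaces studied in the paper.** Each feature takes values in a fixed compact metric space $(M,\delta)$ with at least two points. Inputs use a dense set $M_0\subseteq M$ of points encoded by strings. We assume that $M$ is *effective*, in the following sense:

- An $\varepsilon$-net contained in $M_0$ can be listed in time polynomial in $1/\varepsilon$.
- Distances in $M_0$ can be computed within $\varepsilon$ in time polynomial in $1/\varepsilon$ and the encoding lengths.

Fix a rational $p\ge1$, and put
$$c=\delta^p,\qquad c_n(\bar x,\bar y)=\sum_{i=1}^n c(\bar x[i],\bar y[i]),\qquad d_n=c_n^{1/p}.$$
We call $c$ and $c_n$ *costs*. Note that $c$ is bounded and Lipschitz with respect to $\delta$.

**Nearest neighbor classification.** Fix $k=2t-1$. Let $S^+,S^-\subseteq M_0^n$ be the sets of positive and negative examples, each of size at least $t$, and let $N=|S^+|+|S^-|$. Write $\rho^\pm(\bar y)$ for the $t$-th smallest cost from $\bar y$ to an example in $S^\pm$. As in [1, Proposition 1], $\bar y$ is classified positively if and only if $\rho^+(\bar y)\le\rho^-(\bar y)$.

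**Three conditions.** For $a,b\in M$ and $s\in[0,1]$, consider the mixed cost
$$h(\cdot)=(1-s)\,c(a,\cdot)+s\,c(b,\cdot).$$
We say that $y\in M$ *replaces $h$ at $q\in M$* if
$$c(y,w)-c(y,q)\ \ge\ h(w)-h(q)\qquad\text{for all }w\in M.\tag{1}$$
Thus $y$ favors $q$ over every rival $w$ at least as much as the mixture does. Each of the following conditions is required for all $a,b,q,z\in M$ and all $s\in[0,1]$.

- **(C1)** Some $y$ replaces $h$ at $q$.
- **(C2)** Some $y$ replaces $h$ at $q$ and has $c(y,z)\le h(z)$.
- **(C3)** Some $y$ replaces $h$ at $q$ and has $c(y,z)-c(y,q)\le h(z)-h(q)$.

Condition (C1) is exactly nonnegative cross-curvature in the sense of [9, Definition 1.1].

## 3 Problems

We use the problems of [1]. Each input contains $S^+$, $S^-$ and a vector $\bar x\in M_0^n$.

- **$k$-Check Sufficient Reason.** Given $X\subseteq\{1,\dots,n\}$, is every $\bar y\in M^n$ that agrees with $\bar x$ on $X$ classified like $\bar x$?
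- **$k$-Counterfactual Explanation.** Given a rational $\ell>0$, is some $\bar y\in M^n$ with $d_n(\bar x,\bar y)\le\ell$ classified differently from $\bar x$?
- **$k$-Minimum Sufficient Reason.** Given an integer $\ell$, is there a sufficient reason of size at most $\ell$?

In a general metric space we cannot even test two distances for equality, so we attach numerical values to the first two problems. Let $\mu=\rho^--\rho^+$ if $\bar x$ is classified negatively, and $\mu=\rho^+-\rho^-$ otherwise. The *values* of the two problems are, respectively,
$$\max\{\mu(\bar y):\bar y\text{ agrees with }\bar x\text{ on }X\}\qquad\text{and}\qquad\max_{\bar y}\ \min\{\mu(\bar y),\ \ell^p-c_n(\bar x,\bar y)\}.$$
A positive value means that the label can be changed, and a negative value means that it cannot. Computing the value within $\varepsilon$ therefore decides every instance that is not within $\varepsilon$ of a tie.

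The *relevant condition* for each problem is as follows.

| | $k=1$ | $k\ge3$ |
|---|---|---|
| Check or Minimum Sufficient Reason | (C1) | (C3) |
| Counterfactual Explanation | (C2) | (C3) |

**Theorem 1.** *Fix $M$, $p$ and an odd $k$, and consider $k$-Check Sufficient Reason or $k$-Counterfactual Explanation.*

1. *If the relevant condition holds, then the value can be computed within $\varepsilon$, together with a vector attaining it within $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.*
2. *If it fails, then for some $\beta>0$ it is NP-hard to distinguish value at least $n^\beta$ from value at most $-n^\beta$. For sufficient reasons, this holds for every $\beta<1/2$.*
3. *In either case, the value can be computed within $O(\sqrt{n\log N})$ in polynomial time.*

In case 2, the exact problems are therefore coNP-hard and NP-hard, respectively. The hard instances have $N=n^{O(1)}$, so the exponent $1/2$ is optimal unless $\mathrm P=\mathrm{NP}$.

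## 4 The Geometry of the Three Conditions

Throughout this section, $V=s(1-s)\,c(a,b)$. The following inequality appears in [9, Lemma 2.27].

**Lemma 1.** *If $y$ replaces $h$ at $q$, then $c(y,q)\le h(q)-V$.*

*Proof.* By (1), $e=c(y,q)-h(q)$ is the minimum of $c(y,\cdot)-h$. Evaluate this function at $y$, and then average it over $a$ and $b$ with weights $1-s$ and $s$. This gives
$$e\le-h(y),\qquad e\le h(y)-2V.\tag{2}$$
Adding the two inequalities gives $e\le-V$. ∎

This proof uses only that $c$ is symmetric and vanishes on the diagonal. Under (C1) it gives $h(q)\ge V$. Taking $s=\sqrt{c(a,q)}/(\sqrt{c(a,q)}+\sqrt{c(b,q)})$ then shows that *$\sqrt c$ satisfies the triangle inequality*.

**Theorem 2.** *Condition (C3) holds if and only if $(M,\sqrt c)$ is isometric to a convex subset of a Hilbert space.*

*Proof.* In a convex subset of a Hilbert space, $y=(1-s)a+sb$ satisfies
$$c(y,\cdot)=h(\cdot)-V,\tag{3}$$
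which implies all three conditions.

Conversely, assume (C3) and fix $a,b,s$. Apply (C3) with $q=a$ and $z=b$. We obtain $y$ such that $c(y,\cdot)-h$ is minimized at both $a$ and $b$. The second inequality in (2) is then an equality, so the first gives $h(y)\le V$.

Now apply (C3) with $q=y$ and an arbitrary $z$, obtaining a point $y'$. By Lemma 1, $c(y',y)\le h(y)-V\le0$. Hence $y'=y$ and $h(y)=V$. Together, (1) and the extra inequality in (C3) give $c(y,z)-h(z)=-V$. Thus $y$ satisfies (3).

By induction, every finitely supported probability measure $\pi$ on $M$ has a point $y_\pi$ and a number $V_\pi$ with $\int c(a,\cdot)\,d\pi(a)=c(y_\pi,\cdot)+V_\pi$. For two such measures, $\iint c\,d\pi\,d\pi'=c(y_\pi,y_{\pi'})+V_\pi+V_{\pi'}$. Therefore
$$\iint c\;d(\pi-\pi')\,d(\pi-\pi')=-2c(y_\pi,y_{\pi'})\le0.$$
So $\sum_{i,j}\xi_i\xi_jc(a_i,a_j)\le0$ whenever $\sum_i\xi_i=0$. By Schoenberg's theorem [12], this is equivalent to $\sqrt c$ embedding isometrically in a Hilbert space.

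Finally, (3) gives $c(y,a)=s^2c(a,b)$ and $c(y,b)=(1-s)^2c(a,b)$. In the embedding, this forces $y=(1-s)a+sb$, so the image is convex. ∎

The first two conditions admit many more spaces.

**Proposition 1.**

- *(a) If $c$ satisfies the triangle inequality, for instance if $p=1$, then (C1) holds and (C2) fails.*
- *(b) If $M$ is finite, then (C1) holds if and only if $c$ satisfies the triangle inequality.*
- *(c) The Hellinger cost $\|\sqrt a-\sqrt b\|_2^2$, on probability vectors of a fixed length at least $2$, satisfies (C2) but not (C3).*
- *(d) Let $M$ be an interval, and let $c$ be $C^2$ with $g=-\partial_1\partial_2c>0$. Then (C1) holds if and only if $g(x',\cdot)/g(x,\cdot)$ is nondecreasing whenever $x<x'$.*

*Proof.* (a) The point $y=q$ satisfies (1), as in the $\ell_1$ algorithm of [1]. For (C2), take $a=q$, $b=z\ne q$ and $s=1/2$. The triangle inequality gives $h(y)\ge h(q)$, so (1) with $w=y$ forces $y=q$. But $c(q,z)=2h(z)>h(z)$.

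(b) Assume (C1) and take $a=q$. Lemma 1 gives $c(y,q)\le s\,c(b,q)$, so $y=q$ for small $s>0$. Then (1) reads $c(b,w)\le c(b,q)+c(q,w)$. The converse is (a).

(c) Taking square roots identifies $M$ with the nonnegative unit vectors, with $c(a,b)=2-2\langle a,b\rangle$. Choose $\tau\ge0$ such that $y=(1-s)a+sb+\tau q$ is a unit vector. Then $c(y,\cdot)-h=-2\tau\langle q,\cdot\rangle$ is nonpositive and is minimized at $q$. This gives (C2). Distinct points have no midpoint, so (C3) fails by Theorem 2.

(d) Fix $q$, and use the increasing coordinate $u(x)=-\partial_2c(x,q)$. The function $F_w(x)=c(x,w)-c(x,q)$ satisfies
$$\frac{dF_w}{du}=-\int_q^w\frac{g(x,\tau)}{g(x,q)}\,d\tau.$$
If the ratios are nondecreasing, this derivative is nonincreasing in $x$. Every $F_w$ is then concave in $u$, and the point $y$ with $u(y)=(1-s)u(a)+su(b)$ satisfies (1).

Conversely, assume (C1) and let $q$ be interior. The derivative of $c(y,\cdot)-h$ vanishes at $q$, which forces the same choice of $y$. So every $F_w$ is concave in $u$. For $x<x'$, $R=g(x',\cdot)/g(x,\cdot)$ and $q<w$, concavity gives
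$$\int_q^wg(x,\tau)\,(R(\tau)-R(q))\,d\tau\ge0.$$
If $R(q_0)>R(w)$ for some interior $q_0<w$, then the last maximizer $q$ of $R$ on $[q_0,w]$ violates this inequality. ∎

Condition (C1) for the Hellinger cost is already in [9]. For $C^4$ costs, (d) is the usual sign condition on the cross-curvature.

**Example 2.** Let $M=[0,2]$. For $c(x,w)=\phi(x-w)$, criterion (d) asks that $\phi''$ be log-concave on $[-2,2]$. This holds for $\log\cosh$. It fails for the pseudo-Huber loss, where $\phi''=(1+\tau^2)^{-3/2}$.

By compactness, (C1) is preserved under uniform limits of costs. It therefore holds for the Huber loss, which is the limit of the losses with $\phi_j''(\tau)=e^{-j\max(|\tau|-1,0)}$. It also holds for the $\chi^2$ and Jensen–Shannon costs
$$\frac{(x-w)^2}{x+w}\qquad\text{and}\qquad x\log\frac{2x}{x+w}+w\log\frac{2w}{x+w}.$$
Indeed, these have $g=8xw/(x+w)^3$ and $g=1/(x+w)$. So (d) applies after shifting both arguments by $\varepsilon>0$, and we let $\varepsilon\to0$.

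All five costs are squares of effective metrics. For the pseudo-Huber loss the triangle inequality holds because $\phi(\tau)/\tau^2$ decreases, and for the others it follows from Lemma 1. None satisfies (C3), since Theorem 2 would make $\sqrt c$ additive along the interval. ∎

**Example 3.** The cost $|x-w|^p$ on $[0,1]$ fails (C1) for $p\notin\{1,2\}$. For $p>2$, its square root is not a metric. For $1<p<2$, the cost is $C^1$, so the argument in (d) again forces $F_w$ to be concave in $u$. But near an interior point $w\ne q$, the coordinate $u$ is smooth with nonzero derivative, and $F_w$ exceeds its tangent at $u(w)$ by a term of order $|u-u(w)|^p$. ∎

**Example 4.** The squared geodesic distance on a round sphere satisfies (C1), by [7] and [9, Section 4.1]. It fails (C2). To see this, let $q$ be the midpoint of two nearby points $a,b$, let $s=1/2$, and let $z$ be the antipode of $q$. Lemma 1 forces $y=q$, and $c(q,z)>h(z)$.

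A geodesic space whose squared distance satisfies (C1) has nonnegative Alexandrov curvature [9, Proposition 1.3]. So a closed hyperbolic disk with $p=2$ fails (C1). ∎

## 5 The Tractable Side

*Proof of Theorem 1, parts 1 and 3.* Suppose that $\bar x$ is negative; the other case is symmetric. We have
$$\mu(\bar y)=\max_{Q,E}\ \min_{\bar q\in Q,\ \bar w\in S^-\setminus E}\big(c_n(\bar y,\bar w)-c_n(\bar y,\bar q)\big),$$
where $Q\subseteq S^+$ has size $t$ and $E\subseteq S^-$ has size $t-1$. Enumerate these at most $N^k$ pairs. For each pair, we must maximize an expression
$$\min_j\Big(b_j+\sum_ig_{ji}(\bar y[i])\Big),\tag{4}$$
where $i$ ranges over the free features and $j$ takes at most $tN+1$ values. Each $g_{ji}$ has the form $c(\cdot,\bar w[i])-c(\cdot,\bar q[i])$, except that counterfactuals have one more index $j$, with $g_{ji}=-c(\cdot,\bar x[i])$.

Relax (4) by replacing each $\bar y[i]$ with a probability distribution $\pi_i$ on an $(\varepsilon/n)$-net, and each $g_{ji}$ with its expectation. This is a linear program of polynomial size, whose coefficients we compute within $\varepsilon/n$. Its optimum is at least the maximum of (4) minus $O(\varepsilon)$.

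Suppose that the relevant condition holds. Then any two atoms of $\pi_i$ can be merged into one point of $M$ without decreasing the expectation of any $g_{ji}$:

- For $k=1$, the set $Q$ consists of one vector $\bar q$. Use (C1) with $q=\bar q[i]$, or (C2) with $q=\bar q[i]$ and $z=\bar x[i]$.
- For $k\ge3$, use (3).

Repeating this step, we obtain $y_i\in M$ with $g_{ji}(y_i)\ge\mathbb E_{\pi_i}g_{ji}$ for all $j$. A search through the net finds a point that satisfies these inequalities up to $O(\varepsilon/n)$. The resulting vector attains the optimum of the relaxation up to $O(\varepsilon)$. This proves part 1.

For part 3, take $\varepsilon=1$ and sample the $\bar y[i]$ independently from the $\pi_i$. The $g_{ji}$ are uniformly bounded. By Hoeffding's inequality and a union bound, some outcome has every sum in (4) within $O(\sqrt{n\log N})$ of its expectation. ∎

**Higher precision.** Suppose that costs can be evaluated, and weighted sums $\sum_j\xi_jc(\cdot,a_j)$ maximized over $M$, in time polynomial in the input size and $\log(1/\varepsilon)$. This holds for the Huber cost by sorting breakpoints, and for the Hellinger cost by a closed formula. Then the value in part 1 can also be computed in such time. Indeed, by the merging argument and the minimax theorem, the maximum of (4) equals
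$$\min_\lambda\Big(\sum_j\lambda_jb_j+\sum_i\max_{y\in M}\sum_j\lambda_jg_{ji}(y)\Big),$$
where $\lambda$ ranges over probability vectors. The ellipsoid method [6] minimizes this convex Lipschitz function from approximate evaluations.

## 6 The Hard Side

We first turn an arbitrary failure of the relevant condition into a pair of isolated truth values. We then encode 3-SAT by inequalities that tolerate large errors. Finally, we realize these inequalities by examples. Implied constants do not depend on the formula.

### 6.1 Two truth values

Suppose that the relevant condition fails at $a,b,s,q,z$. In case (C1), put $z=q$. Define
$$F_0=-c(\cdot,z)\ \text{ in case (C2)},\qquad F_0=c(\cdot,q)-c(\cdot,z)\ \text{ in cases (C1) and (C3)}.$$
Each requirement on $y$ defines a closed subset of $M$. By compactness, finitely many rivals $w_1,\dots,w_m$ already witness the failure. Put
$$F_j=c(\cdot,w_j)-c(\cdot,q),\qquad\Phi=(F_0,\dots,F_m),\qquad Z=\Phi(M).$$
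The set $Z$ is compact, and $W=(1-s)\Phi(a)+s\Phi(b)$ satisfies
$$\max_{U\in Z}\ \min_j\,(U_j-W_j)<0.\tag{5}$$
This inequality survives small perturbations, so we may assume $q,z,w_j\in M_0$. Distances in $\mathbb R^{m+1}$ are taken in the maximum norm.

**Lemma 2.** *After renumbering the rivals, there are $A^*,B^*\in Z$, a vector $\lambda^*$ with positive entries, and $\kappa>0$ with the following properties.*

1. *Both $A^*$ and $B^*$ maximize $\langle\lambda^*,\cdot\rangle$ over $Z$.*
2. *$D:=B_1^*-A_1^*\ge10\kappa$.*
3. *Suppose that $U,U'$ are within $\kappa$ of $Z$, that $U+U'$ is within $\kappa$ of $A^*+B^*$, and that $U_j,U_j'\ge\min(A_j^*,B_j^*)-\kappa$ for all $j\ge1$. Then one of $U_1,U_1'$ is within $D/10$ of $A_1^*$, and the other is within $D/10$ of $B_1^*$.*

*Proof.* We first find a nonconvex face with a positive normal, in the spirit of Arrow, Barankin and Blackwell [3]. For $\tau>0$, let $U$ minimize $\sum_je^{\tau(W_j-U_j)}$ over $\operatorname{conv}Z$. Comparison with $W$ gives $U_j\ge W_j-\ln(m+1)/\tau$. So by (5), $U\notin Z$ when $\tau$ is large.

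Put $\lambda_j^*=e^{\tau(W_j-U_j)}$. By first-order optimality, $U$ maximizes $\langle\lambda^*,\cdot\rangle$ over $\operatorname{conv}Z$. Hence $U$ lies in the convex hull of the set $Z^*$ of maximizers in $Z$. Thus $Z^*$ is compact and not convex, so it contains two points whose midpoint $P$ is outside $Z^*$. Since $P$ has maximal value, $P\notin Z$.

Among all pairs in $Z$ with midpoint $P$, choose $A^*,B^*$ minimizing $\sum_{j\ge1}|A_j^*-B_j^*|$. Both lie in $Z^*$, and they are distinct. Since $\lambda_0^*>0$, they cannot differ only in coordinate $0$. After renumbering and swapping, we have $D>0$.

Suppose that $U,U'$ satisfy the hypotheses of item 3 with $\kappa=0$. Then $|U_j-U_j'|\le|A_j^*-B_j^*|$ for all $j\ge1$. Minimality forces equality throughout, so $\{U_1,U_1'\}=\{A_1^*,B_1^*\}$. By compactness, item 3 holds for all sufficiently small $\kappa>0$. ∎

The vectors of Lemma 2 need not be computable, but approximate substitutes suffice. Given a large integer $L$, we can find in time $L^{O(1)}$ rational vectors $A,B,\lambda$ such that:

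- $A$ and $B$ are within $1/L$ of $Z$, and within $\kappa/4$ of $A^*$ and $B^*$, respectively;
- the entries of $\lambda$ lie between two positive constants;
- for a constant $C_0$,
$$\langle\lambda,\,2U-A-B\rangle\le C_0/L\qquad\text{for all }U\in Z.\tag{6}$$

To find them, use a net to compute a finite rational set $Z_L$ within Hausdorff distance $1/L$ of $Z$. Try all $A,B\in Z_L$ close to fixed rational approximations of $A^*,B^*$, and all $\lambda$ in a grid of mesh $1/L$ within a fixed positive box around $\lambda^*$. Test (6) on $Z_L$, with a suitable constant. The roundings of $A^*,B^*,\lambda^*$ pass this test, and any triple that passes satisfies (6) with a larger constant.

### 6.2 A robust system of inequalities

Let $\psi$ be a CNF formula with $r$ variables and at most three distinct literals per clause. By padding, we may assume that $r$ is large. Fix an integer $K\ge8$, let $L$ be the least power of $4$ with $L\ge r^K$, and put
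$$\Delta=\sqrt L/r^2,\qquad\Omega=\mathbb F_2^{\log_2L}.$$
Note that $\Delta\ge r^2$. Each literal $\alpha$ receives a block of *main features* $y_{\alpha,i}\in M$, indexed by $i\in\Omega$.

The *local constraints* are the empty constraint $0\ge0$ and the following three families.

- For each variable $v$, index $j\ge1$, shift $e\in\Omega$ and affine hyperplane $I\subseteq\Omega$:
$$\sum_{i\in I}\big(F_j(y_{v,i})+F_j(y_{\neg v,i+e})\big)\ge|I|\,(A_j+B_j).\tag{L1}$$
- For each literal $\alpha$ and index $j\ge1$:
$$\sum_iF_j(y_{\alpha,i})\ge L\min(A_j,B_j).\tag{L2}$$
- For each clause $C$:
$$\sum_{\alpha\in C}\sum_iF_1(y_{\alpha,i})\ge L\big((|C|-1)A_1+B_1\big).\tag{L3}$$

There is also one *global constraint*:
$$\sum_{\alpha,i}F_0(y_{\alpha,i})\ge\theta_G:=rL(A_0+B_0).\tag{G}$$

The *slack* of a constraint is its left side minus its right side. The Hadamard sets in (L1) serve to amplify the gap, an idea used for discrepancy by Charikar, Newman and Nikolov [4].

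**Lemma 3.** *If $\psi$ is satisfiable, then some vector has all slacks at least $-2r$. If some vector has all slacks at least $-\Delta$, then $\psi$ is satisfiable, and that vector is not constant.*

*Proof.* Choose $a',b'\in M$ with $\Phi(a'),\Phi(b')$ within $1/L$ of $A,B$. Given a satisfying assignment, fill the blocks of true literals with $b'$ and the other blocks with $a'$. Every local slack is then at least $-3$, and the global slack is at least $-2r$. We call this the *intended vector*.

Now suppose that all slacks are at least $-\Delta$.

*Step 1: the total sums are almost tight.* For $j\ge0$, let
$$T_{v,j}=\sum_i\big(F_j(y_{v,i})+F_j(y_{\neg v,i})\big)-L(A_j+B_j).$$
Applying (L1) to a hyperplane and its complement gives $T_{v,j}\ge-2\Delta$ for $j\ge1$. Summing (6) over the two blocks gives $\sum_j\lambda_jT_{v,j}\le C_0$. Hence $T_{v,0}\le O(\Delta)$ for every $v$.

By (G), $\sum_vT_{v,0}\ge-\Delta$, so $T_{v,0}\ge-O(r\Delta)$ for every $v$. Using $\sum_j\lambda_jT_{v,j}\le C_0$ once more, we obtain
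$$|T_{v,j}|=O(r\Delta)\qquad\text{for all }v\text{ and all }j\ge0.\tag{7}$$

*Step 2: $\Phi$ is almost constant on each block.* Fix $v$, $j\ge1$ and $e$, and let
$$\xi_i=F_j(y_{v,i})+F_j(y_{\neg v,i+e})-A_j-B_j.$$
The sums of $\xi$ over a hyperplane and over its complement are both at least $-\Delta$, and they add up to $T_{v,j}$. So every Fourier sum $\sum_i(-1)^{\langle\chi,i\rangle}\xi_i$ is $O(r\Delta)$ in absolute value. Parseval's identity gives
$$\sum_i\xi_i^2=O(r^2\Delta^2)=O(L/r^2).$$
Average this over $e$. For independent uniform $i,i'\in\Omega$, we get
$$\mathbb E\big(F_j(y_{v,i})+F_j(y_{\neg v,i'})-A_j-B_j\big)^2=O(1/r^2).$$
By independence, each $F_j$ with $j\ge1$ has standard deviation $O(1/r)$ on each block.

To handle $F_0$, consider the quantity $C_0/L-\langle\lambda,2\Phi(y)-A-B\rangle$. It is nonnegative by (6), and its mean on each block is $O(r\Delta/L)$ by (7). So $\langle\lambda,\Phi\rangle$ has mean absolute deviation $O(1/r)$ on each block. Since $\lambda_0$ is bounded below, the same holds for $F_0$. Consequently the block mean
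$$U^\alpha=\frac1L\sum_i\Phi(y_{\alpha,i})$$
is within $O(1/r)$ of some $\Phi(y_{\alpha,i})$, and hence of $Z$.

*Step 3: decoding.* By Step 2, (7) and (L2), the pair $U^v,U^{\neg v}$ satisfies the hypotheses of Lemma 2(3) when $r$ is large. Declare $\alpha$ true if $U_1^\alpha$ is within $D/10$ of $B_1^*$. Exactly one of $v,\neg v$ is true, so the vector is not constant.

Suppose that all literals of a clause $C$ are false. The left side of (L3) is then at most $L(|C|A_1^*+0.3D)$, while its right side is at least $L(|C|A_1^*+0.9D)$. This is impossible, since $0.6DL>\Delta$. ∎

### 6.3 From inequalities to examples

For the moment, allow repeated examples, and give each example an *offset* that is added to its cost. Put $\Gamma=\Delta/8$. Let $\bar q=(q,\dots,q)$ and $\bar z=(z,\dots,z)$ on the main features.

A local constraint $\sigma$, with right side $\theta_\sigma$, applies at most one function $F_j$ to each feature. Let $\bar w_\sigma$ have the value $w_j$ wherever $\sigma$ applies $F_j$, and the value $q$ elsewhere. We take the following examples.

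- **Negative:** $t$ copies of each $\bar w_\sigma$, with offset $\Gamma-\theta_\sigma$.
- **Positive, if $k=1$:** the vector $\bar q$, with offset $0$.
- **Positive, if $k\ge3$:** $t-1$ copies of $\bar q$ with offset $0$, and $\bar z$ with offset $\theta_G$.

Write $\mathrm{sl}$ for slack. Relative to $\bar q$, the cost of $\bar w_\sigma$ is $\Gamma+\mathrm{sl}_\sigma$. For $k\ge3$, the relative cost of $\bar z$ is $-\mathrm{sl}_G$. Thus
$$\rho^--\rho^+=\Gamma+\min_\sigma\mathrm{sl}_\sigma+\min(0,\mathrm{sl}_G),\tag{8}$$
where the last term is absent for $k=1$. Because of the empty constraint, $\min_\sigma\mathrm{sl}_\sigma\le0$. All offsets are $O(rL)$.

Fix distinct $u_0,u_1\in M_0$, and let $\gamma=c(u_0,u_1)$. The input $\bar x$ equals $z$ on the main features and $u_0$ on all features added below. To make the examples distinct, we always add $\lceil\log_2N\rceil$ *tag features*, on which each example spells its index in the alphabet $\{u_0,u_1\}$. Tags change costs by only $O(\log r)$.

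*Proof of Theorem 1, part 2, for sufficient reasons.* Add a common constant to make all offsets nonnegative, and introduce $O(rL)$ *offset features*. An example with offset $\omega$ takes the value $u_1$ on $\omega/\gamma+O(1)$ of them, and $u_0$ on the rest. Let $X$ consist of the offset and tag features. Then (8) holds up to $O(\log r)$ for every $\bar y$ that agrees with $\bar x$ on $X$.

If $\psi$ is satisfiable, the intended vector has $\rho^--\rho^+\ge\Gamma-O(r)\ge\Gamma/2$.

Conversely, suppose that $\bar y$ agrees with $\bar x$ on $X$ and has $\rho^--\rho^+\ge-\Gamma$. By (8), all slacks are at least $-\Delta$. For $k=1$ this includes (G), because then $F_0=0$ and $|\theta_G|\le2r$. By Lemma 3, $\psi$ is satisfiable and $\bar y\ne\bar x$. In particular, $\bar x$ is classified negatively.

So the value is at least $\Gamma/2$ if $\psi$ is satisfiable, and at most $-\Gamma$ otherwise. Here $n=O(r^{K+1})$ and $\Gamma\ge r^{K/2-2}/8$. For any $\beta<1/2$, a large enough $K$ gives $\Gamma/2\ge n^\beta$. ∎

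*Proof of Theorem 1, part 2, for counterfactuals.* No feature is fixed in this problem, so the offsets must be protected. Choose a rational $\ell$ such that

- for $k=1$, $\ell^p=\Gamma-\theta_G+O(1)$;
- for $k\ge3$, $\Gamma+2rL\max c\le\ell^p\le O(rL)$.

Realize the offset $\omega$ of each negative example, and of $\bar z$, by a *private block* of $|\omega|/\gamma+O(1)$ features. If $\omega\ge0$, the owner has $u_1$ on this block and all other examples have $u_0$. If $\omega<0$, the two values are exchanged. The block changes only its owner's cost relative to $\bar q$. When $\bar y$ equals $u_0$ on the block, the change is $\omega+O(1)$.

For $k\ge3$, add one more negative example $\bar w_*$. It equals $\bar q$ on the main features and copies $\bar z$ on the block of $\bar z$. It also has its own private block, with offset $\Gamma-\theta_G$.

Let $H=O(rL)$ bound the size of a private block. Take $R$ copies of every negative example, each with its own private block, where $R$ is a polynomially bounded integer with $R\ge t+(\ell^p+\Gamma)H^p$. The instance has polynomial size.

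If $\psi$ is satisfiable, extend the intended vector by $u_0$. Both $\rho^--\rho^+$ and $\ell^p-c_n(\bar x,\bar y)$ are then at least $\Gamma-O(r)\ge\Gamma/2$.

Conversely, suppose that both quantities are at least $-\Gamma$ at some $\bar y$. Call a private block *quiet* if it contributes at most $H^{-p}$ to $c_n(\bar x,\bar y)$. Every feature of a quiet block is within $\delta$-distance $1/H$ of $u_0$, so its offset is correct up to $O(1)$. At most $(\ell^p+\Gamma)H^p$ blocks are not quiet. Hence every negative example has $t$ copies with quiet blocks, and these bound $\rho^-$ from above.

In the following comparisons we omit errors of $O(\log r)$.

- Comparing $\bar w_\sigma$ with $\bar q$ gives $\mathrm{sl}_\sigma\ge-2\Gamma$.
- For $k=1$, we have $F_0=-c(\cdot,z)$, so the bound on $c_n(\bar x,\bar y)$ gives $\mathrm{sl}_G\ge-2\Gamma$.
- For $k\ge3$, let $\omega$ be the offset actually produced at $\bar y$ by the block of $\bar z$. Comparing $\bar w_*$ with $\bar q$ gives $\omega\ge\theta_G-2\Gamma$. Comparing the example of the empty constraint with $\bar z$ gives $\sum_{\alpha,i}F_0(y_{\alpha,i})\ge\omega-2\Gamma$. Hence $\mathrm{sl}_G\ge-4\Gamma$.

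All slacks are therefore at least $-\Delta$. As before, Lemma 3 shows that $\psi$ is satisfiable and that $\bar y\ne\bar x$, so $\bar x$ is negative. Since $n=r^{O(1)}$ and $\Gamma\ge r^2/8$, the gap is at least $n^\beta$ for some $\beta>0$. ∎

## 7 Minimum Sufficient Reasons

The *gap version* of $k$-Minimum Sufficient Reason also receives $1/\varepsilon$ in unary. It must accept if some $X$ with $|X|\le\ell$ has value at most $-\varepsilon$. It must reject if every such $X$ has value at least $0$.

**Theorem 3.** *The gap version of $k$-Minimum Sufficient Reason is NP-complete if the relevant condition holds, and $\Sigma_2^p$-complete otherwise. Both lower bounds also hold for the exact problem.*

*Proof.* For membership, guess $X$. If the condition holds, apply Theorem 1. In general, check universally over all completions in a sufficiently fine net that the approximate margin is at most $-\varepsilon/2$.

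*A covering gadget.* We adapt the guard construction of [1, Theorem 1]. Let $T$ be a set of at least $t+1$ features, and let $\mathcal G$ be a graph whose vertices are other features. Assume that $\bar x$ equals $u_0$ on all of them. Let $\mathcal E$ consist of the singletons of $T$ and the edges of $\mathcal G$. Write $\bar x^J$ for $\bar x$ with the features in $J$ changed to $u_1$.

For all $E\in\mathcal E$, $i\in E$ and $e\in T\setminus E$, take the following examples:

- if $t=1$, the positive example $\bar x^E$ and the negative example $\bar x^{E\setminus\{i\}}$;
- if $t\ge2$, the positive example $\bar x^{E\cup\{e\}}$ and the negative example $\bar x^{(E\setminus\{i\})\cup\{e\}}$.

The gadget has two properties.

(i) *If $X$ misses some $E\in\mathcal E$, then the completion $\bar x^E$ is positive.* For $t=1$, it is a positive example. For $t\ge2$, it has $t$ positive examples at cost $\gamma$, and at most one example at smaller cost. This remains true if we add further examples at cost at least $\gamma$ from $\bar x^E$.

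(ii) *If $X$ meets every $E\in\mathcal E$, then at every completion, each positive example of the gadget has $t$ negative examples that are cheaper by $\gamma$.* Indeed, choose $i\in E\cap X$. For $t\ge2$, also let $e$ vary over $T\setminus E$, which is contained in $X$.

So with the gadget alone, $\bar x$ is negative. Sets $X$ that contain $T$ and a vertex cover of $\mathcal G$ have value at most $-\gamma$, and no other set is sufficient. This proves NP-hardness.

*The second level.* Suppose that the condition fails. We reduce from the following $\Sigma_2^p$-complete problem [13]. Given a 3-CNF formula $\psi$ and a set $Y$ of its variables, is there an assignment to $Y$ with no satisfying extension?

Start with the sufficient-reason instance of Section 6.3 for $\psi$ together with *all* unit clauses $(\alpha)$, where $\alpha$ is a literal over $Y$. Call its examples the *main examples*.

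For each such $\alpha$, add a *switch block* $J_\alpha$ of $H'=O(L)$ features, where $2H'\gamma\ge L(B_1-A_1)$. On this block, the examples of the clause $(\alpha)$ have $u_0$, and all other main examples have $u_1$. Also raise the offsets of the examples of $(\alpha)$ by $H'\gamma$.

If $J_\alpha$ is fixed at $u_0$, these changes cancel, and the unit clause is in force. If $J_\alpha$ is set to $u_1$, the examples of $(\alpha)$ gain $2H'\gamma$ in relative cost. The unit clause then no longer constrains the intended vector.

Next, add the covering gadget. Let $T$ consist of the offset and tag features. Let $\mathcal G$ join $J_v$ completely to $J_{\neg v}$ for each $v\in Y$. Finally, add *separating features*, equal to $u_1$ in the main examples and to $u_0$ in $\bar x$ and in the gadget. Take enough of them that, when they are all set to $u_1$, every main example is cheaper than every gadget example. Polynomially many suffice, since $c$ is bounded.

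Set $\ell=|T|+H'|Y|$. By (i), a sufficient reason must meet every $E\in\mathcal E$. A vertex cover of a complete bipartite graph contains a whole side. Hence a set $X$ of size at most $\ell$ that meets every $E$ consists exactly of $T$ and one of $J_v,J_{\neg v}$ for each $v\in Y$. It therefore encodes an assignment to $Y$.

If this assignment has a satisfying extension, take the intended vector, and set the free switch blocks and the separating features to $u_1$. This completion is positive.

If it has no satisfying extension, then Lemma 3 shows that the main examples alone give $\rho^--\rho^+<-\Gamma$ at every completion. Now include the gadget. If the $t$ cheapest positive examples are all main examples, the same bound holds. Otherwise, (ii) gives $\rho^--\rho^+\le-\gamma$. So $X$ has value at most $-\gamma$.

The same argument, applied to the constant main part of $\bar x$, shows that $\bar x$ is negative. Any fixed $\varepsilon\le\gamma$ completes the reduction. ∎

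## 8 Further Complexity Results

The lower bounds also apply to the unbounded setting $(\mathbb R,D_p)$ of [1], where $\mathbb R^n$ carries the $\ell_p$-distance.

**Corollary 1.**

1. *$k$-Minimum Sufficient Reason$(\mathbb R,D_1)$ is $\Sigma_2^p$-complete for every odd $k\ge3$.*
2. *For every rational $p>1$ other than $2$, the problem $1$-Check Sufficient Reason$(\mathbb R,D_p)$ is coNP-hard, and $1$-Counterfactual Explanation$(\mathbb R,D_p)$ is NP-hard.*

*Proof.* For item 1, membership holds because checking sufficient reasons is in coNP [1, Theorem 5]. On $[0,1]$ with $p=1$, condition (C2) fails by Proposition 1(a). Since (C3) implies (C2) by (3), condition (C3) fails too, and Theorem 3 applies. Moving a coordinate from outside $[0,1]$ to the nearest endpoint lowers all costs equally. So the sufficient reasons over $\mathbb R$ and over $[0,1]$ coincide.

For item 2, use the instances over $[0,1]$ given by Example 3 and Section 6.3. They have a single positive example. Add its mirror images in the $2n$ facets of $[-1/n,1+1/n]^n$ as negative examples. Points of $[0,1]^n$ keep their labels, and all points outside the larger cube become negative. Clipping a point of the larger cube to $[0,1]^n$ changes each original cost by $O(1)$, which is smaller than the gap. ∎

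## 9 Final Remarks

For product distances, the complexity of explanation is decided by the geometry of a single feature. Table 1 collects the examples. The algorithm works feature by feature, so it also applies to data that mixes finitely many tractable feature types.

| Feature space and cost | Check Sufficient Reason, $k=1$ | Counterfactual, $k=1$ | Both, $k\ge3$ |
|---|---|---|---|
| Convex Euclidean domain, $p=2$ | tractable | tractable | tractable |
| Probability vectors, Hellinger | tractable | tractable | hard |
| Any metric with $p=1$, such as Hamming or $\ell_1$ | tractable | hard | hard |
| Round sphere, $p=2$ | tractable | hard | hard |
| Huber, log-cosh, $\chi^2$, Jensen–Shannon on $[0,2]$ | tractable | decided by (C2) | hard |
| Pseudo-Huber on $[0,2]$; $\ell_p$ with $p\ne1,2$ | hard | hard | hard |
| Hyperbolic disk or $\{0,1,2\}$, $p=2$ | hard | hard | hard |

*Table 1: Summary. Tractability is in the sense of Theorem 1(1).*

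For $k=1$, checking a sufficient reason amounts to testing whether additively weighted Voronoi cells are empty. These are the Laguerre cells of optimal transport. Theorem 1 can therefore also be read as a complexity-theoretic characterization of nonnegative cross-curvature.

Several questions remain open.

- Our algorithms compute values to a prescribed precision. For which continuous costs can exact ties also be decided in polynomial time?
- For counterfactuals, we prove a gap of $n^\beta$ only for some $\beta>0$. Is the optimal exponent again $1/2$?
- Condition (C2) lies strictly between (C3) and (C1). Does it have a geometric description as explicit as Theorem 2?
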